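# The Price of Disclosure-Controlled Trees in Balanced Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much disclosure is needed to select a balanced cohort when the proxy is a randomized decision tree and the whole path through the tree is subject to the disclosure budget. Deng, Diana, Kearns and Roth proposed such trees as an alternative to adding noise to a predictor of the sensitive group. We first show that trees match the disclosure–balance frontier of arbitrary proxies, so any loss lies in the fraction of candidates accepted. We then determine, for every base model class, the worst-case disclosure needed to accept a constant fraction. Suppose the features determine which of $K$ groups a candidate belongs to, and the base rates are at distance $\delta$ from uniform. A noisy predictor needs disclosure $\Theta(\delta)$. A tree needs $\Theta(\delta^{1/\kappa})$, where $\kappa$ is an interpolation degree determined by the class and by $K$. Halfspaces have $\kappa=1$. Decision stumps have $\kappa=K-2$ for $K\ge3$, and $\kappa=K-1$ if the distribution within each group must be preserved.

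## 1 Introduction

An institution may want a cohort that is balanced across sensitive groups while being unable to use group membership in selection. It could predict each candidate's group, add noise, and select on the noisy label. The label then reveals little, but the computation passes through an accurate prediction. Deng, Diana, Kearns and Roth [3] propose instead to route each candidate through a randomized decision tree in which no leaf reveals much about the group. Since a leaf records every branch taken, this controls the intermediate states as well. What does the stronger requirement cost?

Consider four groups, given by the four values of two features $x_1,x_2\in\{\pm1\}$, with base rates $(1+2\delta x_1x_2)/4$. Accepting with probability $(1-2\delta x_1x_2)/2$ balances the cohort, and the decision discloses $O(\delta)$. A tree of single-feature splits can implement this rule by asking for a noisy copy of each feature and accepting when the answers differ. But each copy must then have bias $\sqrt{2\delta}$, so the leaves disclose order $\sqrt\delta$. A deeper tree could adapt its questions and hide which feature each one concerns. Our results show that, for four groups, the square root is nonetheless the correct worst-case rate. They also show that the rate gets no worse when the groups are arbitrary functions of arbitrarily many features.

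Our main result, Theorem 5, gives the rate for every base class. The table shows the order of the worst-case disclosure needed to remove an imbalance $\delta$ while accepting a constant fraction of candidates. Here $K\ge3$ is fixed, there are at least $K-1$ features, and the features determine the group.

| Proxy | Balanced cohort | Balanced, with no within-group distortion |
|---|---|---|
| Noisy predictor | $\delta$ | $\delta$ |
| Tree over halfspaces | $\delta$ | $\delta$ |
| Tree over stumps | $\delta^{1/(K-2)}$ | $\delta^{1/(K-1)}$ |
| Tree over a general class (Definition 4) | $\delta^{1/\kappa_{K-2}}$ | $\delta^{1/\kappa_{K-1}}$ |

Our trees have two stages. (1) They ask questions that reveal a great deal about the features but almost nothing about the group, until the remaining uncertainty has dimension less than $K$. (2) They ask fewer than $K$ further noisy questions, and the acceptance probabilities undo the noise in expectation. For the converse, we exhibit populations on which every tree with small disclosure has an acceptance function close to a low-degree polynomial.

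### 1.1 Related Work

The model is that of [3]. That paper gives an oracle-efficient method for finding a split, and proves that greedy splitting reaches balance provided a progress condition holds at every step. It also observes that exact balance requires disclosure at least the largest gap between a base rate and $1/K$. Its comparison with noisy predictors is experimental, and it lists within-group distortion as a limitation. Our constructions need no progress condition and can eliminate distortion.

Signals that limit the posterior on a protected attribute are studied by He, Sandomirskiy and Tamuz [9], Strack and Yang [13], and Xu and Zhao [15], without restrictions on the questions that generate the signal. Ni, Shen and Tang [11] give a general envelope characterization of the value of a sequence of restricted experiments. We obtain explicit rates when both restrictions are present.

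The closest quantitative results concern differentially private computation among parties who each hold one bit. Goyal, Mironov, Pandey and Sahai [7] treat two parties. Kairouz, Oh and Viswanath [10] show that randomized response [14] is optimal for any number of parties, so the advantage in computing an $n$-bit parity is of order $\epsilon^n$. In that setting every bit is protected and the likelihood of a transcript factors over the bits. Neither property holds here, and our exponent is bounded by the number of groups however many bits there are.

Our first stage is a discrete linear-tilt form of Eldan's stochastic localization [4, 2]. Choosing the tilts to preserve a test function until little dimension remains is the idea behind the needle decomposition of Eldan, Koehler and Zeitouni [5]. Our converse uses Burkholder's differential subordination [1] and controls each degree through the one below it, as in the Fourier growth arguments of Girish, Tal and Wu [6]. We prove the forms of these tools that we need.

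### 1.2 Limitations and Discussion

We contribute a description of the disclosure–balance frontier for trees, and matching bounds on disclosure at a constant acceptance rate. Three qualifications apply.

- **The constructions use a known, finitely supported population.** This covers a training sample or any distribution on discrete features, and the constants do not depend on the size of the support. Our trees may have exponentially many leaves, and we make no claim that they can be learned from few samples. The lower bounds hold however a tree is learned.
- **Disclosure concerns the leaf reached in one evaluation.** As in [3], the hypothesis drawn inside a randomized split is hidden. Someone who holds both the tree and a candidate's features may learn more.
- **The rates are worst-case, with $K$ fixed.** Particular populations can be much easier.

## 2 Model and Preliminaries

Let $\mathcal X$ be a feature domain with $|\mathcal X|\ge K\ge2$. The base class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains the constants, is closed under complement, and separates points. Points that no hypothesis separates can be identified. We often write a hypothesis $h$ in its signed form $\chi=2h-1$.

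A *population* is a finitely supported distribution $P$ of $(x,z)\in\mathcal X\times[K]$ with positive base rates $r_k=\Pr[z=k]$. We write $X$ for the support of $x$ and $e_z$ for the $z$-th unit vector. The target is $U=(1/K,\dots,1/K)$, and the *imbalance* is $\delta=\|r-U\|_2$. The population is *predictable* if $z$ is a function of $x$.

**Definition 1 (Filter).** A filter is a function $f:X\to[0,1]$ giving the probability of acceptance. Its *yield* is $y=\mathbb E f$, assumed positive, and its *composition* is $q(f)=\mathbb E[f(x)e_z]/\mathbb Ef$. It is *balanced* if $q(f)=U$. It is *undistorted* if acceptance leaves the law of $x$ within each group unchanged. For a predictable population this means that $f$ is constant on each group.

We use $q(\cdot)$ for any nonnegative function with positive mean. The identity $(q_k(f)-q_k(w))\,\mathbb Ef=\mathbb E[(f-w)(\mathbb 1_{z=k}-q_k(w))]$ gives

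$$\|q(w)-q(f)\|_\infty\le \mathbb E|w-f|\,/\,\mathbb Ef. \tag{1}$$

**Definition 2 ($\alpha$-Disclosive Tree [3]).** A proxy tree is a finite binary tree with a finite mixture $\tilde h_V$ of hypotheses at each internal node $V$. We allow arbitrary mixing weights and identify a mixture with its mean. A point $x$ moves to the positive child with probability $\tilde h_V(x)$, using fresh randomness, and otherwise to the negative child. Let $w_V(x)$ be its probability of reaching $V$. Let $\mathbb E_V$ denote expectation given that $V$ is reached, and put $R(V)=\mathbb E_Ve_z$. The tree is *$\alpha$-disclosive* if $\|R(V)-r\|_\infty\le\alpha$ at every leaf. It *realizes* $f$ if $f=\sum_V\rho_Vw_V$ for some acceptance probabilities $\rho_V\in[0,1]$ on its leaves.

We ignore nodes of probability zero. By averaging, the disclosure bound also holds at internal nodes. A tree is an $(\alpha,\beta)$ proxy in the sense of [3] exactly when it is $\alpha$-disclosive and realizes some $f$ with $\|q(f)-U\|_2\le\beta$. A split that ignores $x$ can choose between two trees, so the set of filters realized by $\alpha$-disclosive trees is convex.

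**Definition 3 ($\epsilon$-Split).** For $0<\epsilon\le1/2$, an $\epsilon$-split is a function $(1+\ell)/2$ with $\ell=\sum_ia_i\chi_i$ and $\|a\|_1\le\epsilon$.

This is a valid mixture. With probability $|a_i|$ use $h_i$ or its complement, according to the sign of $a_i$, and otherwise toss a fair coin. For any $\phi(x,z)$, the children $V^\pm$ satisfy

$$\mathbb E_{V^\pm}\phi-\mathbb E_V\phi=\pm\frac{\operatorname{Cov}_V(\ell,\phi)}{1\pm\mathbb E_V\ell}. \tag{2}$$

In particular, an $\epsilon$-split changes each coordinate of $R$ by at most $\epsilon$.

**Definition 4 (Interpolation Exponent).** For finite nonempty $S\subseteq\mathcal X$, let $L_j(S)$ be the span on $S$ of the products of at most $j$ hypotheses, so that $L_0(S)$ consists of the constants. Put $\dim S=\dim L_1(S)-1$, and let $\deg S$ be the least $j$ with $L_j(S)=\mathbb R^S$. Define $\kappa_0=1$ and

$$\kappa_m=\max\{\deg S:\ \dim S\le m\}\qquad(m\ge1).$$

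If $1,\chi_1,\dots,\chi_n$ is a basis of $L_1(S)$, we call $\chi_1,\dots,\chi_n$ *coordinates* on $S$. They embed $S$ in $\{\pm1\}^n$, and their multilinear monomials of degree at most $j$ span $L_j(S)$. Hence $1\le\kappa_m\le m$ for $m\ge1$.

*Remark (The Noisy Predictor).* For a predictable population with $\delta\le1/(2K)$, the function $\psi(x)=1/(Kr_z)-1$ satisfies

$$\|\psi\|_\infty\le2K\delta,\qquad \mathbb E\psi=0,\qquad \mathbb E[\psi(x)(e_z-r)]=U-r. \tag{3}$$

A label that equals $1$ with probability $(1+\psi)/2$ has posteriors $U$ and $2r-U$. Accepting on this label is balanced and undistorted, with yield $1/2$ and the least possible disclosure, $\|r-U\|_\infty$.

## 3 Computing Sampling Weights on a Low-Dimensional Set

We begin with the second stage, in which $x$ is likely to lie in a known set of small dimension.

**Lemma 1 (Read-Out).** *There is $\Lambda=\Lambda(K)\ge1$ with the following property. Let $\dim S\le m\le K-1$ and $0<\epsilon\le1/2$. There are a tree of $\epsilon$-splits of depth at most $m$, and a linear map $g\mapsto\hat g$ from functions on $S$ to functions on its leaves, such that*

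1. *$|\hat g|\le\Lambda\epsilon^{-\kappa_m}\|g\|_\infty$ at every leaf;*
2. *$\mathbb E[\hat g\mid x]=g(x)$ for $x\in S$, and $|\mathbb E[\hat g\mid x]|\le\Lambda\|g\|_\infty$ for every $x$.*

*Proof.* Take coordinates $\chi_1,\dots,\chi_n$ on $S$. Among their multilinear monomials of degree at most $\kappa_m$, choose a basis of $\mathbb R^S$, and expand $g=\sum_Ic_I\prod_{i\in I}\chi_i$ in it. The basis forms an invertible sign matrix of order at most $2^{K-1}$. There are finitely many such matrices, so $\sum_I|c_I|\le\Lambda\|g\|_\infty$.

Apply the splits $(1+\epsilon\chi_i)/2$ in turn. Given $x$, their outcomes $b_i\in\{\pm1\}$ are independent with means $\epsilon\chi_i(x)$. Set $\hat g=\sum_Ic_I\prod_{i\in I}(b_i/\epsilon)$. ∎

## 4 Constructing a Proxy Tree

### 4.1 Growing the Tree Without Disclosure

By (2), a split that is uncorrelated with $\phi$ leaves the posterior mean of $\phi$ unchanged. Given $m$ such functions, any $m+1$ hypotheses have a nontrivial combination uncorrelated with all of them. We show that such a combination can be made informative until the posterior is concentrated on a set of dimension at most $m$.

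Fix $d\ge1$ hypotheses that separate the points of $X$. For stumps on $\{0,1\}^p$ we can take $d=p$.

**Lemma 2 (Split or Stop).** *Let $\mu$ be a distribution on $X$, $m\ge0$, and $0<\zeta<1/(d+2^m)$. At least one of the following holds.*

1. *Some tuple $(\chi_1,\dots,\chi_{m+1})$ takes $m+2$ affinely independent values, each with probability at least $2^{-m-1}\zeta$.*
2. *The set $S=\{x:\mu(x)\ge\zeta\}$ has $\dim S\le m$ and $\mu(S)\ge1-(d+2^m)\zeta$.*

*Proof.* Call a $j$-tuple *rich* if it takes $j+1$ affinely independent values, each with probability at least $2^{-j}\zeta$. The empty tuple is rich. If (1) fails, there is a rich tuple $(\chi_1,\dots,\chi_j)$ with $j\le m$ that cannot be extended to a rich $(j+1)$-tuple.

Let $\chi$ be any hypothesis. Extend each of the $j+1$ values by the conditionally more likely value of $\chi$. The extended values each have probability at least $2^{-j-1}\zeta$, and they lie on the graph of a unique affine function $A_\chi$. Every value off this graph has probability less than $2^{-j-1}\zeta$, since otherwise the extended tuple would be rich. So the event $\chi\ne A_\chi(\chi_1,\dots,\chi_j)$ has probability less than $\zeta$ and contains no point of $S$. Thus $\dim S\le j$.

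Outside the union of these events for the $d$ separating hypotheses, the tuple determines $x$. So at most $2^j$ points carry mass at least $1-d\zeta$. Those among them that lie outside $S$ carry at most $2^m\zeta$. ∎

**Algorithm 1 (Localization).** The inputs are functions $\phi_1,\dots,\phi_m$ of $(x,z)$ and parameters $\epsilon,\zeta,T$. At each node $V$, starting from the root:

1. If $V$ has depth $T$, make it a leaf and let $S_V$ be any singleton in $X$.
2. Otherwise apply Lemma 2 to the posterior of $x$ at $V$. If its second case holds, make $V$ a leaf with $S_V=S$.
3. Otherwise take the tuple from its first case. Choose $\ell=\sum_ia_i\chi_i$ with $\|a\|_1=\epsilon$ and $\operatorname{Cov}_V(\ell,\phi_i)=0$ for all $i$, and split by $(1+\ell)/2$.

**Lemma 3 (Localization).** *For $0<\epsilon\le1/2$ and $0<\eta<1$, there are $\zeta$ and $T=O_m(d^2/(\epsilon\eta)^2)$ for which Algorithm 1 gives $\mathbb E_V\phi_i=\mathbb E\phi_i$ at every node and $\dim S_V\le m$ at every leaf. The random leaf $V$ satisfies $\Pr[x\notin S_V]\le\eta$.*

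*Proof.* Step 3 solves $m$ homogeneous equations in $m+1$ unknowns, and it preserves the means by (2). Put $\zeta=\eta/(2(d+2^m))$. Then the leaves made in Step 2 contribute at most $\eta/2$ to the error probability.

In Step 3, prepend a $1$ to each of the $m+2$ values to form the rows of an invertible sign matrix $B$. There are finitely many such matrices, so for some $c_m>0$,

$$\operatorname{Var}_V\ell\ \ge\ 2^{-m-1}\zeta\,\|B(-\mathbb E_V\ell,\,a)^\top\|_2^2\ \ge\ c_m\zeta\epsilon^2 .$$

By Pinsker's inequality, the branch taken at $V$ carries at least $\tfrac12\operatorname{Var}_V\ell$ nats of information about $x$. The whole path carries at most $\ln|X|\le d$. The chain rule gives $\Pr[\text{depth }T\text{ is reached}]\cdot Tc_m\zeta\epsilon^2/2\le d$. With $T=\lceil4d/(c_m\zeta\epsilon^2\eta)\rceil$, this probability is at most $\eta/2$. ∎

### 4.2 Assembling the Tree

Fix a population and $0<\alpha\le1$. Put

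$$\epsilon=\frac{\alpha}{2K},\qquad \gamma_m=\frac{\epsilon^{\kappa_m}}{\Lambda}.$$

**Theorem 1 (One Tree for All Mild Filters).** *A single $\alpha$-disclosive tree realizes every filter $f$ with $\|f-\frac12\|_\infty\le\gamma_{K-1}/4$.*

*Proof.* Apply Lemma 3 to the indicators of $K-1$ groups, with $\eta=\min_{x\in X}P(x)/(4\Lambda)$. Every node has $R(V)=r$. Attach the read-out tree for $S_V$ at each leaf. The resulting disclosure is at most $(K-1)\epsilon\le\alpha$.

For $g:X\to\mathbb R$, define $\hat g$ below $V$ using the restriction of $g$ to $S_V$, and put $(Mg)(x)=\mathbb E[\hat g\mid x]$. Since $\Pr[x\notin S_V\mid x]\le1/(4\Lambda)$ for every $x$,

$$\|Mg-g\|_\infty\le\frac{\Lambda+1}{4\Lambda}\|g\|_\infty\le\tfrac12\|g\|_\infty .$$

So the linear map $M$ has an inverse of norm at most $2$. Take $g=M^{-1}(f-\frac12)$ and $\rho=\frac12+\hat g$. Lemma 1 gives $|\hat g|\le\frac12$, and $\mathbb E[\rho\mid x]=f(x)$. ∎

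If only the composition matters, we can save a dimension by letting $R(V)$ move along a line. Either it travels far enough to be useful, or localization finishes with one constraint fewer.

**Theorem 2 (Moving the Composition).** *For every $g:X\to\mathbb R$ with $\|g\|_\infty\le\gamma_{K-2}/8$, some $\alpha$-disclosive tree realizes a filter with yield $1/2$ and composition exactly $r+\mathbb E[g(x)(e_z-r)]$.*

*Proof.* Write $\gamma=\gamma_{K-2}$, and note that $\gamma\le\alpha/4$. The set

$$Z=\{\mathbb E[g(x)(e_z-r)]:\ \|g\|_\infty\le1\}$$

is compact, convex and symmetric. Its span $W$ is orthogonal to the all-ones vector $\mathbf 1$, and we may assume $W\ne\{0\}$. For a unit vector $\theta\in W$, let $u(x)=\langle\theta,\mathbb E[e_z\mid x]-r\rangle$, so that $|u|\le2$. The support function of $Z$ is $\sigma(\theta)=\mathbb E|u|$. Let $\sigma_0>0$ be its minimum over unit vectors of $W$.

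*A tree for one direction.* Apply Lemma 3 with $\eta=\sigma_0/(8\Lambda)$ to the $K-2$ functions $\langle v,e_z\rangle$, where $v$ ranges over a basis of $\{\mathbf 1,\theta\}^\perp$. Every node then has $R(V)=r+s_V\theta$ for a scalar $s_V$. Cut each path at its first node with $|s_V|\ge\alpha/2$, and call that node an *exit*. Attach read-out trees at the remaining leaves. The disclosure is at most $\alpha/2+K\epsilon=\alpha$.

Label the exits by $G=\operatorname{sgn}s_V$ and the other leaves by $G=\gamma\,\widehat{\operatorname{sgn}u}$. Then $|G|\le1$. Put $v_\theta=\mathbb E[G(e_z-r)]$. The path is independent of $z$ given $x$, so $v_\theta\in Z$.

Let $\pi$ be the probability of an exit. The exits contribute at least $\pi\alpha/2$ to $\langle\theta,v_\theta\rangle$. At a remaining localization leaf $V$, the quantity $\mathbb E[G\mid x,V]\,u(x)$ equals $\gamma|u(x)|$ if $x\in S_V$, and is at least $-2\gamma\Lambda$ otherwise. Therefore

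$$\langle\theta,v_\theta\rangle\ \ge\ \frac{\pi\alpha}2+\gamma\big(\sigma(\theta)-2\pi-2(\Lambda+1)\eta\big)\ \ge\ \frac\gamma2\,\sigma(\theta).$$

*Mixing the directions.* By separation in $W$, the closed convex hull of the vectors $v_\theta$ contains $(\gamma/2)Z$. A convex subset of $W$ contains the interior of its closure, so the convex hull itself contains $(\gamma/4)Z$. In particular it contains $2\,\mathbb E[g(x)(e_z-r)]$ for the given $g$. By Carathéodory's theorem, a random choice among at most $K$ of our trees gives a labeled tree with

$$\mathbb E[G(e_z-r)]=2\,\mathbb E[g(x)(e_z-r)].$$

Accept with probability $\frac12+(G-\mathbb EG)/4\in[0,1]$. This gives the stated yield and composition. ∎

*Remark.* For a predictable population, $\sigma(\theta)=\sum_kr_k|\theta_k-\langle\theta,r\rangle|\ge r_{\min}$, where $r_{\min}=\min_kr_k$. The tree in Theorem 2 then has depth $O_K(d^2/(\alpha r_{\min})^2)$, however complicated the groups are.

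The next theorem allows the yield to be small. Its proof is in Appendix A.

**Theorem 3 (Trees Attain the Unrestricted Frontier).** *For $0<\eta\le1$ there is $y_0>0$, depending only on $K$ and $\eta$, with the following property. For every base class, population and filter $f:X\to[\eta,1]$, the filter $y_0f$ is realized by a tree with disclosure at most $\|q(f)-r\|_\infty+\eta$.*

Any $(\alpha,\beta)$ proxy, whether or not it is a tree, gives a filter with $\|q(f)-r\|_\infty\le\alpha$ and $\|q(f)-U\|_2\le\beta$. Apply Theorem 3 to $\max(f,\eta)$ and let $\eta\to0$. This produces trees whose parameters are arbitrarily close to $(\alpha,\beta)$.

For a predictable population, take $f=r_{\min}/r_z$. Then trees achieve exact, undistorted balance for every $\alpha>\|r-U\|_\infty$. So the lower bound on $\alpha$ observed in [3] is tight for every base class.

## 5 Limits of Proxy Trees

Localization relies on questions that do not move the group posterior. We now consider populations that admit no such question.

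**Definition 5 (Rigid Population).** For $0<\lambda\le1$, a population is *$\lambda$-rigid* if $P(x)\ge\lambda$ for all $x\in X$, and $\|\mathbb E[\ell(x)e_z]\|_2\ge\lambda\|\ell\|_\infty$ for all $\ell\in L_1(X)$.

**Lemma 4 (Small Disclosure Forces Low Degree).** *Suppose an $\alpha$-disclosive tree realizes a filter $f$ of yield $y$ on a $\lambda$-rigid population, where $\alpha>0$. For every $j\ge1$,*

$$\min_{g\in L_{j-1}(X)}\|f/y-g\|_\infty\le C\,\big(\alpha\ln(2/y)\big)^j ,$$

*where $C$ depends only on $K$, $j$ and $\lambda$.*

There is no restriction on the depth of the tree or on its splits. Informally, each question raises the degree of the posterior density by at most one, and rigidity charges each question to the bounded martingale $R(V)$. To use the lemma, we build rigid populations that can be balanced only through a term of the highest possible degree. Lemma 4 and Theorem 4 are proved in Appendix A.

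**Theorem 4 (Hard Populations).** *There is $C=C(K,\mathcal H)$ such that the following hold for every $0<\delta\le1/(5K^2)$.*

*(a) There is a predictable population of imbalance $\delta$ on which, for all $\alpha>0$, every filter $f$ of yield $y$ realized by an $\alpha$-disclosive tree satisfies*

$$\|q(f)-U\|_2\ge\delta-C\big(\alpha\ln(2/y)\big)^{\kappa_{K-2}}.$$

*(b) There is a predictable population of imbalance $\delta$ on which such a filter can be both balanced and undistorted only if*

$$\delta\le C\big(\alpha\ln(2/y)\big)^{\kappa_{K-1}}.$$

These bounds match those of Section 4.

**Theorem 5 (The Price of a Tree).** *Fix $K$, $\mathcal H$ and $0<y\le1/2$. For a population $P$, let $\alpha(P)$ be the infimum of the disclosure of trees that realize a balanced filter of yield at least $y$. Define $\alpha^{\mathrm{und}}(P)$ in the same way, requiring also that the filter be undistorted. As $\delta\to0$, the suprema over predictable populations of imbalance $\delta$ satisfy*

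$$\sup_P\alpha(P)=\Theta\big(\delta^{1/\kappa_{K-2}}\big),\qquad \sup_P\alpha^{\mathrm{und}}(P)=\Theta\big(\delta^{1/\kappa_{K-1}}\big).$$

*Proof.* Theorem 4 gives the lower bounds. For the upper bounds, use $\psi$ from (3). Theorem 2 applies to $g=\psi$ when $2K\delta\le\gamma_{K-2}/8$. Theorem 1 applies to $f=(1+\psi)/2$ when $K\delta\le\gamma_{K-1}/4$. Both give a balanced filter of yield $1/2$, and the second is undistorted. ∎

## 6 Base Model Classes

**Lemma 5 (Three Classes).** *Let $m\ge1$.*

1. *Halfspaces on any subset of $\mathbb R^p$ have $\kappa_m=1$, and Lemma 1 holds for them with $\Lambda=K$.*
2. *Axis-aligned stumps on $\mathbb R^p$ or $\{0,1\}^p$ have $\kappa_m=\min(m,p)$.*
3. *Decision trees of depth at most $D$ on $\{0,1\}^p$ have $\kappa_m=\lceil n/D\rceil$, where $n\le p$ is the largest integer with $\sum_{i=1}^D\binom ni\le m$.*

*Proof.* (1) Order $S=\{x_0,\dots,x_n\}$ along a generic direction, and let $\chi_i$ be the threshold that is positive exactly on $x_i,\dots,x_n$. On $S$,

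$$g=\tfrac12\big(g(x_0)+g(x_n)\big)+\tfrac12\sum_{i=1}^n\big(g(x_i)-g(x_{i-1})\big)\chi_i .$$

So $\deg S\le1$ and $\dim S=n$. The coefficients have absolute sum at most $(n+1)\|g\|_\infty$.

(2) On a finite set, the indicator of a point is a product of $p$ differences of stumps. Hence $\kappa_m\le\min(m,p)$. A Boolean subcube with $n$ free features has dimension and degree $n$, which gives equality.

(3) Here $L_j$ consists of the polynomials of ordinary degree at most $jD$. A subcube with $n$ free features gives the lower bound. For the upper bound, let $n'\ge1$ be the least ordinary degree that interpolates all functions on $S$.

Then $S$ shatters $n'$ features, a known fact [8, 12]. Indeed, some signed measure on $S$ annihilates all polynomials of degree below $n'$ but fails to annihilate some monomial in $n'$ features. Its projection onto those features is a nonzero multiple of parity, so it has full support. Shattering gives $\dim S\ge\sum_{i=1}^D\binom{n'}i$. Thus $\dim S\le m$ forces $n'\le n$, and $\deg S=\lceil n'/D\rceil\le\lceil n/D\rceil$. ∎

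### 6.1 Discussion and Future Work

The main experiments of [3] use linear thresholds. For this class, Theorem 1 gives undistorted balance at yield $1/2$ with disclosure $8K^3\delta$ on every predictable population for which this quantity is at most $1$. The bound does not depend on the dimension or on whether the groups are linearly separable.

Stumps behave very differently. With four groups and any budget $\alpha=O(\delta)$, Theorem 4(a) gives populations on which exact balance forces the yield down to $\exp(-\Omega(\delta^{-1/2}))$. The noisy predictor accepts half of the same population.

The constructions also show what greedy splitting can miss. Let two groups be the parity classes of $\{0,1\}^p$, with $p\ge2$ and $x$ uniform within each group. No mixture of stumps moves the posterior at the root, so the progress condition of [3] fails at once. Yet for small $\delta$, Theorem 2 gives exact balance at yield $1/2$, with disclosure $O(\delta)$ and depth $O(p^2/\delta^2)$.

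We leave open the sharp trade-off when the yield tends to zero, and the question of when trees with these rates can be learned from few samples.

## A Omitted Proofs

### A.1 Proof of Theorem 3

A *list* is a tree in which each split after the first is made at the positive child of the previous one. Its *last leaf* is the one reached by taking every positive branch.

**Lemma 6 (Steering on a Cube).** *For $n\ge0$ and $\eta,\xi\in(0,1]$ there is $T$ with the following property. For every $F:\{\pm1\}^n\to[\eta/2,2]$, there is a list of at most $T$ splits, each a $\frac12$-split in the coordinates, in which every node weight is a positive multiple of a function uniformly within $\xi$ of $1-t+tF$, for some $t\in[0,1]$. At the last leaf we can take $t=1$.*

*Proof.* We first claim that for any $0<\epsilon\le1/2$, the constants and the functions $\ln(1+\langle a,u\rangle)$ with $\|a\|_1\le\epsilon$ generate all functions of $u\in\{\pm1\}^n$ as a convex cone. Otherwise there is a nonzero $\nu$ with $\sum_u\nu(u)=0$ and

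$$\sum_u\nu(u)\ln(1+\langle a,u\rangle)\le0\quad\text{for all such }a.$$

Choose $I$ of least size $j\ge1$ with $\hat\nu(I):=\sum_u\nu(u)\prod_{i\in I}u_i\ne0$. For $a$ supported on $I$, the displayed sum equals

$$(-1)^{j-1}(j-1)!\,\hat\nu(I)\prod_{i\in I}a_i+O(\|a\|_1^{j+1}).$$

This is positive when the $a_i$ have equal small magnitudes and suitable signs, which proves the claim.

Now fix $F$ and put $\Psi_t=\ln(1-t+tF)$. Choose $\omega>0$ with $2(\exp(2\omega)-1)\le\xi/2$. Choose $0=t_0<\dots<t_J=1$ with $\|\Psi_{t_i}-\Psi_{t_{i-1}}\|_\infty\le\omega$, and then choose $\epsilon$ with $2\epsilon(2^nJ+1)\le\omega$. By the claim and Carathéodory's theorem for cones, each difference can be written as

$$\Psi_{t_i}-\Psi_{t_{i-1}}=\text{constant}+\sum_{l=1}^{2^n}c_l\ln(1+\langle a_l,u\rangle),\qquad c_l\ge0 .$$

Treat these $J$ differences in order. For each one, let $s$ run from $0$ to $1$, and append the split $(1+\langle a_l,u\rangle)/2$ whenever $\lfloor sc_l\rfloor$ increases. The number of copies used always differs from $sc_l$ by at most one, and $|\ln(1\pm\langle a_l,u\rangle)|\le2\epsilon$.

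So, up to an additive constant, the log-weight of each node made during difference $i$ is within $\omega$ of $(1-s)\Psi_{t_{i-1}}+s\Psi_{t_i}$. This includes the negative children. The log-weight is therefore within $2\omega$ of $\Psi_{t_i}$, and at the last leaf it is within $\omega$ of $\Psi_1$. Exponentiating gives the conclusion with error $\xi/2$.

The same list works with error $\xi$ for every function within $\xi/2$ of $F$. By compactness, finitely many lists serve all $F$, which gives a uniform $T$. ∎

*Proof of Theorem 3.* Put $\xi=\eta^2/7$. Let $T$ work in Lemma 6 for all $n\le2K$, and put $y_0=4^{-T}/3$. Fix a sign function $s:X\to\{\pm1\}$ and let $f'=f+3\xi s$, which takes values in $[\eta/2,2]$. We first realize $y_0f'$ approximately.

Apply Lemma 3 to the $2K$ functions $\mathbb 1_{z=k}$ and $f'(x)\mathbb 1_{z=k}$. Call a leaf *good* if $\Pr[x\notin S_V\mid V]\le\xi/2$. By Markov's inequality and the finiteness of $X$, a small enough error parameter ensures

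$$\Pr[V\text{ is not good, or }x\notin S_V\mid x]\le\xi/3\quad\text{for every }x\in X. \tag{4}$$

At each good leaf, take coordinates $\chi=(\chi_1,\dots,\chi_n)$ on $S_V$. Define $F$ by $F\circ\chi=f'$ on $S_V$ and $F=1$ on the rest of the cube. Attach the list for $F$.

*Disclosure.* All localization nodes have $R(V)=r$. Consider a node in the list below a good leaf $V$. Its weight relative to $V$ is a multiple of a function $\tilde w$ with $\mathbb E_V|\tilde w-f'_t|\le2\xi$, where $f'_t=1-t+tf'\ge\eta/2$. By the preserved means, $f'_t$ has the same composition at $V$ as in the population. That composition lies on the segment from $r$ to $q(f')$. Two applications of (1) bound the disclosure of the node by

$$\|q(f')-r\|_\infty+4\xi/\eta\ \le\ \|q(f)-r\|_\infty+7\xi/\eta\ =\ \|q(f)-r\|_\infty+\eta .$$

*Acceptance.* The last leaf below $V$ has relative weight $c_V\tilde w\ge4^{-T}$, where $\|\tilde w-F\circ\chi\|_\infty\le\xi$. Since $\tilde w\le3$, we have $c_V\ge y_0$. Accept at this leaf with probability $y_0/c_V$, and reject at every leaf that is not the last leaf of a list. By (4), the resulting filter is $y_0\tilde f_s$ for a function $\tilde f_s$ with $\|\tilde f_s-f'\|_\infty\le2\xi$.

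*Exactness.* For any $\theta\in\mathbb R^X$, choosing $s$ to agree with the signs of $\theta$ gives $\langle\theta,\tilde f_s-f\rangle\ge\xi\|\theta\|_1\ge0$. So no hyperplane strictly separates $f$ from the finitely many functions $\tilde f_s$, and $f$ lies in their convex hull. Mixing the corresponding trees realizes $y_0f$. ∎

### A.2 Proof of Lemma 4

We use a weak form of Burkholder's exponential inequality [1].

**Lemma 7 (Subordinate Martingales).** *Let $M_t$ and $Y_t$ be finite-horizon martingales in Euclidean spaces with respect to one filtration. Suppose $M_0=0$, $\|Y_t\|\le1$ and $\|M_{t+1}-M_t\|\le\|Y_{t+1}-Y_t\|$. Then $\Pr[\max_t\|M_t\|\ge u]\le4\exp(-u/3)$ for all $u\ge0$.*

*Proof.* By orthogonality of increments, the conditional expected squared displacement of $M$ after any stopping time is at most that of $Y$, which is at most $1$. By Doob's inequality, the conditional probability that $M$ ever moves distance $2$ from its stopped value is at most $1/4$. Its increments have norm at most $2$, so when it first does so it has moved less than $4$. Reaching norm $u$ therefore requires at least $\lfloor u/4\rfloor$ successive moves of this kind. This has probability at most $4^{-\lfloor u/4\rfloor}\le4\exp(-u/3)$. ∎

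*Proof of Lemma 4.* Write $\|\cdot\|$ for the $L^2(P)$ norm on $\mathbb R^X$. Let $\Pi_0$ be the identity. For $i\ge1$, let $\Pi_i$ be the orthogonal projection onto $L_{i-1}(X)^\perp$.

Let $V_t$ be the node occupied after $t$ steps, staying at a leaf once one is reached. The posterior density $D_t=w_{V_t}/\mathbb Ew_{V_t}$ and the vector $R_t=R(V_t)=\mathbb E[D_te_z]$ are martingales in the path. In these two formulas, and in (6), expectations are over $(x,z)\sim P$ with the node held fixed. We have $D_0=1$ and $\Pi_1D_t=D_t-1$.

Every split lies in $L_1(X)$, so $D_{t+1}-D_t=D_t\ell_t$ for some $\ell_t\in L_1(X)$ that depends on the branch taken. Multiplication by $\ell_t$ raises degree by at most one. Hence $(D_t-\Pi_{i-1}D_t)\ell_t\in L_{i-1}(X)$, and

$$\|\Pi_i(D_{t+1}-D_t)\|\le\|\Pi_{i-1}D_t\|\,\|\ell_t\|_\infty . \tag{5}$$

Whenever $\|D_t-1\|\le\lambda/2$, rigidity gives

$$\|R_{t+1}-R_t\|_2\ \ge\ \|\mathbb E[\ell_te_z]\|_2-\|D_t-1\|\,\|\ell_t\|_\infty\ \ge\ \tfrac\lambda2\|\ell_t\|_\infty . \tag{6}$$

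Fix $0<s\le\lambda/2$. Let $\tau$ be the first time at which $\|\Pi_iD_t\|>s^i$ for some $1\le i\le j$. For $t<\tau$, inequality (6) applies, and $\|\Pi_{i-1}D_t\|\le2s^{i-1}$ for $1\le i\le j$. By (5) and (6), Lemma 7 applies for each such $i$ to

$$M_t=\frac{\lambda\,\Pi_iD_{t\wedge\tau}}{4\sqrt K\alpha\,s^{i-1}},\qquad Y_t=\frac{R_t-r}{\sqrt K\alpha}.$$

A union bound over $i$ gives $\Pr[\tau<\infty]\le4j\exp(-\lambda s/(12\sqrt K\alpha))$.

Let $D$ be the density at the final leaf, and put $N=\|\Pi_jD\|^{1/j}$. The same bound holds for $\Pr[N>s]$. Since $D(x)\le1/P(x)\le1/\lambda$, we have $N\le1/\lambda$. For $0<u\le1/\lambda$, take $s=\lambda^2u/2\le\min(u,\lambda/2)$. We obtain, for all $u>0$,

$$\Pr[N>u]\le4j\exp(-u/b),\qquad b=24\sqrt K\alpha/\lambda^3 .$$

Acceptance has probability $y$, so for $v\ge0$,

$$\Pr\big[N>b(\ln(4j/y)+v)\,\big|\,\text{accept}\big]\le\exp(-v).$$

Integrating gives $\mathbb E[N^j\mid\text{accept}]\le C'(\alpha\ln(2/y))^j$, with $C'=C'(K,j,\lambda)$.

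Finally, $f/y=\mathbb E[D\mid\text{accept}]$, so $\|\Pi_j(f/y)\|\le\mathbb E[N^j\mid\text{accept}]$. The inequality $\|\cdot\|_\infty\le\lambda^{-1/2}\|\cdot\|$ completes the proof. ∎

### A.3 Proof of Theorem 4

Consider a partition of a finite set $S$ into groups $G_k$, with a fully supported distribution $P_k$ on each group. Call it *determining* if no nonzero $\ell\in L_1(S)$ has mean zero under every $P_k$. We use two facts.

First, a determining partition with at most $K$ groups can be *padded* to one with exactly $K$. If some group has several points, split it and condition its distribution on each part. The old mean is an average of the new ones, so the partition remains determining. If all groups are singletons, add a new point of $\mathcal X$ as another singleton.

Second, fix a determining partition with $K$ groups. By equivalence of norms, there is a single $\lambda>0$ such that drawing $z\sim r$ and $x\sim P_z$ gives a $\lambda$-rigid population whenever all $r_k\ge1/(3K)$. This population is predictable.

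*Proof of (a).* Write $\kappa=\kappa_{K-2}$. If $\kappa=1$, any predictable population of imbalance $\delta$ works, because $\|q(f)-r\|_2\le\sqrt K\alpha$. So assume $\kappa\ge2$.

*The groups.* Choose $S$ with $\dim S\le K-2$ and $\deg S=\kappa$. There is a nonzero signed measure $\nu$ on $S$ that annihilates $L_{\kappa-1}(S)$. Replace $S$ by the support of $\nu$, and normalize so that $|\nu|$ is a probability distribution.

The functions in $L_1(S)$ with $|\nu|$-mean zero form a space of dimension $n\le K-2$. Choose $n$ points such that only the zero function in this space vanishes on all of them. Make each of these points a group, and divide the remaining points into at most two groups according to the sign of $\nu$. Let $P_k$ be $|\nu|$ conditioned on $G_k$.

If $\ell\in L_1(S)$ has all group means zero, then it has $|\nu|$-mean zero and vanishes on the chosen points, so $\ell=0$. The partition is therefore determining. Pad it to $K$ groups, extending $\nu$ by zero. With $\nu_k=\nu(G_k)$, we have

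$$\nu=\sum_k\nu_kP_k,\qquad\sum_k\nu_k=0,\qquad\sum_k|\nu_k|=1,\qquad|\nu_k|\le\tfrac12 .$$

*The base rates.* For $0<t\le1/2$, put

$$s_k=\tfrac12\big(1+\sqrt{1+4t\nu_k}\big),\qquad\Sigma=\sum_ks_k,\qquad r_k=s_k/\Sigma,\qquad b=t/\Sigma^2 .$$

Then $1/2\le s_k\le1.21$, so $r_k\ge1/(3K)$. Since $s_k(s_k-1)=t\nu_k$, we have $r_k(r_k-1/\Sigma)=b\nu_k$. Summing over $k$ shows that $1/\Sigma=\|r\|_2^2$, and thus

$$r_k\big(r_k-\|r\|_2^2\big)=b\nu_k . \tag{7}$$

The number $\|r\|_2^2$ is a weighted average of the $r_k$. Summing absolute values in (7) therefore gives

$$b\le\max_kr_k-\min_kr_k\le\sqrt2\,\|r-U\|_2 . \tag{8}$$

The imbalance is continuous in $t$ and tends to zero with $t$. At $t=1/2$, by (8), it is at least $1/(2\sqrt2(1.21K)^2)>1/(5K^2)$. Choose $t$ so that it equals $\delta$.

*The bound.* Write $q=q(f)$, so that $q_k=r_k\mathbb E_{P_k}[f]/y$. By (7),

$$\langle q-r,\,r-U\rangle=\sum_kq_k\big(r_k-\|r\|_2^2\big)=b\sum_x\nu(x)f(x)/y .$$

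Since $\nu$ annihilates $L_{\kappa-1}(X)$ and $|\nu|$ has total mass $1$, Lemma 4 gives $|\sum_x\nu(x)f(x)/y|\le C(\alpha\ln(2/y))^\kappa$. Using (8),

$$\|q-U\|_2\ \ge\ \frac{\langle q-U,\,r-U\rangle}{\delta}\ \ge\ \delta-\sqrt2\,C\big(\alpha\ln(2/y)\big)^\kappa .$$

The partition was chosen independently of $\delta$, so $C$ depends only on $K$ and $\mathcal H$. ∎

*Proof of (b).* Write $\kappa=\kappa_{K-1}$. Choose $S$ with $1\le n=\dim S\le K-1$ and $\deg S=\kappa$. Some point $x_0$ has indicator $\mathbb 1_{x_0}\notin L_{\kappa-1}(S)$. Extend it to points $x_0,\dots,x_n$ whose evaluations form a basis of the dual of $L_1(S)$.

Make $x_0,\dots,x_{n-1}$ singleton groups, with $G_1=\{x_0\}$. Put all other points in one group, with a fully supported distribution close to the point mass at $x_n$. If it is close enough, the group means still form a basis of the dual, so the partition is determining. Pad it to $K$ groups. On the resulting set $X$, the uniform distance $c$ from $\mathbb 1_{x_0}$ to $L_{\kappa-1}(X)$ is positive.

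Choose base rates $r_1<r_2=\dots=r_K$ of imbalance $\delta$. They are all at least $1/(3K)$, and $r_2-r_1=\delta\sqrt{K/(K-1)}\ge\delta$. A balanced, undistorted filter must satisfy

$$\frac fy=\frac1{Kr_z}=\frac1{Kr_2}+\frac{r_2-r_1}{Kr_1r_2}\,\mathbb 1_{x_0}.$$

Since $Kr_1r_2\le1$, this function is at uniform distance at least $c\delta$ from $L_{\kappa-1}(X)$. Lemma 4 gives $c\delta\le C(\alpha\ln(2/y))^\kappa$, and neither $c$ nor $C$ depends on $\delta$. ∎
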